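# A Sharp Smoothness Threshold for One-Pass, Linear-Memory Learning from Positive and Unlabeled Gaussian Data

Claude

*Autonomous unpublished manuscript*

## Abstract

In Learning from Positive and Unlabeled data (LePU), the probability that an example is annotated is the product of a classifier and a selection function. Shajarisales, Spirtes and Zhang (2020) take the classifier to be logistic and the selection function to be psychometric, and assume that the latter is smoother. Identifiability in their psychometric model does not need this assumption, so one may hope to drop it. We show that it is exactly the limit of learning from nearly linearly many examples, for standard Gaussian features in $d$ dimensions and learners that make one pass with $Rd$ bits of memory, $R$ being any large enough constant. If the annotator's slope is at most the classifier's, then $\tilde O(d)$ examples suffice to recover the classifier's direction when the scalar parameters of the model are known. If it may be larger by any factor above one, then $\Omega(d^{3/2})$ examples are necessary in the worst case and $\tilde O(d^{3/2})$ suffice. Every non-constant logistic classifier has such a hard annotator, although $O(d)$ examples would suffice with unlimited memory.

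## 1 Introduction

Can an annotator who never marks a negative example still conceal the concept being annotated? Think of a specialist who reports borderline positive cases carefully and reports obvious ones only now and then. Stronger evidence makes an example more likely to be positive, and it also makes a positive example less likely to be reported. The two effects could nearly cancel.

Write $X$ for the features of an example, $y\in\{0,1\}$ for its class, and $l\in\{0,1\}$ for whether it is annotated. The learner sees only $(X,l)$. Shajarisales et al. (2020) model the annotator by a psychometric function, which is a sigmoid with a guessing rate and a lapse rate. They call the resulting model PsychM. Their guiding assumption is that annotation is smoother than classification. For a product of two plain sigmoids, this assumption decides which factor is the classifier. For PsychM it appears idle, since their identifiability theorem does not use it.

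We show that the assumption has a computational role, and that its constant cannot be improved. For Gaussian features we prove the following.

- An annotator who is no steeper than the classifier always changes the mean or the covariance of the annotated examples. One pass over $\tilde O(d)$ examples, with $O(d)$ bits, then recovers the classifier's direction.
- Every non-constant logistic classifier has a psychometric annotator, steeper by a factor arbitrarily close to one, who changes neither the mean nor the covariance.
- For each $R$, this annotator can be chosen so that one-pass learners with $Rd$ bits need $\Omega(d^{3/2})$ examples to predict appreciably better than the majority class. The bound is unconditional, and it is tight up to logarithmic factors.

The next section places these results among earlier work.

## 2 Related Work

Elkan and Noto (2008) assumed that all positive examples are equally likely to be annotated. Shajarisales et al. (2020) replaced this by sigmoidal and psychometric selection. For the product of two sigmoids, Furmańczyk et al. (2023) proved identifiability up to exchange and consistency of likelihood maximizers, and they order the two factors by their norms. Tomo et al. (2026) study the same product as zero-inflated logistic regression. These results concern what the distribution determines and how the likelihood behaves. We know of no earlier result that ties the comparison of slopes to the resources a learner needs.

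The closest work on the computational side is by Damian et al. (2024). For a Gaussian single-index model, they define the generative exponent $k$ as the order of the first informative moment. They give statistical query and low-degree lower bounds of order $d^{k/2}$, and a matching algorithm. A binary response with uninformative low moments already appears in Mondelli and Montanari (2018). Moment matching also underlies lower bounds for halfspaces with Massart or one-sided noise (Diakonikolas et al., 2022, 2024), where the noise may be chosen from an infinite-dimensional family. Here the annotator is a single psychometric function, and the question is when so rigid a family can match moments at all.

For limited memory, Dudeja and Hsu (2024) prove multi-pass bounds for hidden-direction problems. At order three they require samples × passes × memory to be about $d^2$, which does not separate $d$ from $d^{3/2}$ examples at linear memory. Single-pass bounds for related Gaussian problems appear in arXiv:2612.42591. The principle that vanishing moments slow down a memory-limited learner is therefore not ours. We prove the version we need by adapting the method of Raz (2017) and Garg et al. (2018). As in Garg et al. (2021), a weaker signal lets that method tolerate more memory. Our contribution is the threshold, together with the annotators that attain it.

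## 3 Encoding Smoothness and Memory in Learning

Examples are independent. Let $\sigma(u)=1/(1+e^{-u})$.

**Assumption 1 (Gaussian PsychM).** The features satisfy $X\sim N(0,I_d)$, only positive examples are annotated, and
$$t(x)=p(y=1\mid x)=\sigma(a^Tx+b),$$
$$s(x)=p(l=1\mid y=1,x)=\gamma+(1-\gamma-\lambda)\,\sigma(\alpha^Tx+\beta).$$
Here $a,\alpha\ne0$, $\gamma>0$, $\lambda\ge0$ and $\gamma+\lambda<1$.

This assumption holds throughout. It gives $h(x):=p(l=1\mid x)=s(x)t(x)$. We write
$$\tau=\|a\|,\qquad v=a/\tau,\qquad \rho=\|\alpha\|/\|a\|,$$
and call $\rho$ the *slope ratio*.

Shajarisales et al. regard the sigmoid with the smaller parameter norm as the smoother one. We apply this comparison to the slopes of the two sigmoids, since intercepts do not affect steepness. The following is the assumption under study, and it is imposed only where stated.

**Assumption 2 (Smoothness).** $\rho\le1$.

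The *shape* of a model is the list of scalars $(\|a\|,\|\alpha\|,a^T\alpha,b,\beta,\gamma,\lambda)$. It determines the model up to an orthogonal change of features. We fix a shape, or a compact set of shapes, and let $d$ grow. Constants in asymptotic notation may depend on these and on the accuracy, and $\tilde O$ also hides powers of $\log d$.

An *$S$-bit learner* reads each example once and retains at most $S$ bits between examples. Its updates may be randomized, may depend on time, and may use unlimited computation. Its output is computed from its final state. One epoch of Adam on the PsychM likelihood, in fixed-precision arithmetic, is an $O(d)$-bit learner.

## 4 Hiding and Recovering the Classifier

### 4.1 Hiding Annotators

Let $T_k=E\,\nabla^kh(X)$. Gaussian integration by parts gives $T_1=E[lX]$ and $T_2=E[l(XX^T-I)]$. We call a shape *hiding* if $T_1=0$ and $T_2=0$. Equivalently, the annotated examples have the same mean and covariance as the population.

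**Theorem 1 (Existence of hiding annotators).**

1. Every hiding shape has $\alpha=-\rho a$ with $\rho>1$, and has $T_3\neq0$.
2. For every $\tau>0$ and $b\in\mathbb R$, and every $\rho>1$ sufficiently close to $1$, there is a hiding shape with these values of $\tau,b,\rho$.
3. For every $\gamma>0$ and $\lambda\ge0$ with $\gamma+\lambda<1$, and every sufficiently small $\tau>0$, there is a hiding shape with these values and with $b=0$.

The threshold has a geometric explanation. When $\alpha=-\rho a$, the function $h$ is a concave function of $t$ exactly when $\rho\le1$, and concavity is incompatible with hiding.

Part 3 includes the guessing rate $\gamma=1/2$ of two-alternative forced choice. For $\lambda=0$, the construction converges as $\tau\to0$ to an annotator with $\rho=3$ and
$$h=\frac13+\frac{(e^u-1)^3}{3(1+2e^{3u})},\qquad u=a^Tx.$$
Its first two derivatives vanish on the decision boundary.

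### 4.2 Sample Complexity

**Theorem 2 (Lower bound).** Fix $R\ge1$. Take the shape constructed for Theorem 1(2) with $\rho$ close enough to $1$, or the one for Theorem 1(3) with $\tau$ small enough, in both cases depending on $R$. There is $c>0$ such that the following holds for all large $d$.

Let $v$ be uniform on $\{\pm d^{-1/2}\}^d$. Suppose that an $S$-bit learner, which may know the shape, reads $n$ examples, where
$$\sqrt d\le S\le Rd,\qquad n\le c\,d^{5/2}/S.$$
Suppose it outputs a unit vector $\hat v$ and a rule $\hat y:\mathbb R^d\to\{0,1\}$. With probability at least $1-e^{-\sqrt d/2}$, we have $|\hat v^Tv|\le3d^{-1/4}$, and the accuracy of $\hat y$ is at most
$$\max\{p(y=0),p(y=1)\}+O(d^{-1/4}).$$

The Bayes rule beats the majority class by a positive constant independent of $d$, so the learner's excess error stays bounded away from zero.

**Theorem 3 (Upper bounds).** Fix $\varepsilon\in(0,1/2)$. Each guarantee below holds for all large $d$, for every orientation of the model, with probability at least $1-\varepsilon$.

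1. There is $R_\varepsilon$, depending only on $\varepsilon$, such that for every known shape an $R_\varepsilon d$-bit learner finds $\hat a$ with $\|\hat a-a\|\le\varepsilon\|a\|$. It uses $\tilde O(d)$ examples if the shape is not hiding, and $\tilde O(d^{3/2})$ otherwise.
2. Suppose the shape is only known to lie in a compact set $\mathcal K$ of shapes with $\alpha\ne\pm a$. An $O(d)$-bit learner achieves $\|\hat a-a\|+|\hat b-b|\le\varepsilon$. It uses $\tilde O(d)$ examples if $\mathcal K$ contains no hiding shape, and $\tilde O(d^{3/2})$ otherwise.
3. With unlimited memory and time, $O(d)$ examples suffice in part 2, whether or not $\mathcal K$ contains hiding shapes.

The learners in parts 1 and 2 use polynomially many real arithmetic operations.

Some restriction on the slopes is needed when the shape is unknown. If $\alpha=a$, then swapping $b$ with $\beta$ and replacing $\gamma$ by $\gamma e^{b-\beta}$ leaves $h$ unchanged. For small $|b-\beta|\neq0$, this is an exception to the PsychM identifiability theorem as stated by Shajarisales et al. We therefore prove the identifiability that we use (Lemma 6).

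### 4.3 The Threshold

The constant $R_\varepsilon$ does not depend on the shape. This lets us compare the two theorems at one memory budget.

**Corollary (Smoothness threshold).** Fix $R\ge\max(1,R_{1/10})$ and $\bar\rho>0$. Say that a shape is learned if an $Rd$-bit learner that knows it achieves $\|\hat a-a\|\le\|a\|/10$ with probability at least $9/10$, for every orientation. The least exponent $e$ such that every shape with $\rho\le\bar\rho$ is learned from $\tilde O(d^{\,e})$ examples is
$$e=\begin{cases}1,&\bar\rho\le1,\\ 3/2,&\bar\rho>1.\end{cases}$$

All proofs are in the supplementary material.

## 5 Algorithms

The algorithms combine known devices: randomized rounding (Alistarh et al., 2017), noisy power iteration (Hardt and Price, 2014), partial traces (Hopkins et al., 2016; Damian et al., 2024), and conditioning on a direction already found (Chen and Meka, 2020; Damian et al., 2025).

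Each algorithm is built for a *reference shape*, from which all its scalar constants are computed. Fix $\delta\in(0,1/10]$ and put $J=\lceil\log d\rceil$. Let $N=dJ^{10}$ if the reference shape is not hiding, and $N=\lceil d^{3/2}J^{10}\rceil$ otherwise. *Rounding* means moving each coordinate independently to one of its two neighboring grid points, without bias. A run aborts if a step is undefined or exceeds its memory allowance.

### 5.1 Averaging with Linear Memory

For a vector statistic $\phi$ of one example, the routine $\mathrm{Avg}(\phi)$ splits the coordinates into $J$ nearly equal blocks and treats them in turn. For a block $I$, it averages $\phi_I$ over $N$ fresh examples to obtain $\hat\mu_I$. It then rounds $\hat\mu_I$ to the grid whose spacing is the largest power of two not exceeding $\delta\|\hat\mu_I\|/\sqrt{|I|}$. A zero block is left unchanged. Only the current block is held at high precision.

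### 5.2 Learning with Parallel Slopes

Suppose the reference shape has $\alpha$ parallel to $a$. Then $T_j=\kappa_jv^{\otimes j}$ for scalars $\kappa_j$. Let $k\ge1$ be the first index with $\kappa_k\ne0$. By Theorem 1, $k\le3$, with equality exactly for hiding shapes. Write $\mathrm{He}_j$ for the monic Hermite polynomials.

**Algorithm 1.**

1. If $k=1$, set $w=\mathrm{Avg}(lX/\kappa_1)$ and go to step 4.
2. If $k=2$, obtain $w$ by rounding a $N(0,I/d)$ vector to multiples of $\delta/\sqrt d$. If $k=3$, set $w=\mathrm{Avg}\big(l(\|X\|^2-d-2)X/\kappa_3\big)$.
3. Repeat $J+1$ times: put $z=w/\|w\|$ and
$$w=\mathrm{Avg}\Big(l\big[\mathrm{He}_{k-1}(z^TX)X-\mathrm{He}_{k-1}'(z^TX)z\big]/\kappa_k\Big).$$
4. Put $z=w/\|w\|$. For a fixed odd $j$ with $\kappa_j\neq0$, average $l\,\mathrm{He}_j(z^TX)/\kappa_j$ over $d$ examples, and negate $z$ if the result is negative. Return the multiples $\hat a,\hat\alpha$ of $z$ prescribed by the reference shape.

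### 5.3 Learning with Non-Parallel Slopes

Here we use two functions $f_1,f_2$ that depend only on the reference shape. They are chosen in Lemma 5.

**Algorithm 2.**

1. Set $w=\mathrm{Avg}(lX/\|T_1\|)$.
2. For each later example put $G=w^TX+\sqrt{2-\|w\|^2}\,G'$, with a fresh $G'\sim N(0,1)$.
3. Return $\mathrm{Avg}\big(l[f_i(G)X-f_i'(G)w]\big)$ as $\hat a$ for $i=1$ and as $\hat\alpha$ for $i=2$.

When the shape is unknown, we run these algorithms for finitely many reference shapes. We then select among their outputs by the Brier score on fresh pairs $(X,l)$.

## 6 Conclusion and Discussions

For Gaussian PsychM, the requirement that annotation be smoother than classification cannot be relaxed by any factor without raising the worst-case sample exponent of one-pass, linear-memory learning from $1$ to $3/2$. The guessing rate is essential to the construction. When $\gamma=0$, no annotator hides the classifier at any slope ratio (Section A.1).

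The result is a worst-case statement, and hiding shapes are not generic. Theorem 2 is proved for hiding shapes chosen after $R$, and it does not cover several passes. However, every hiding shape is a single-index model with generative exponent three. The bounds of Damian et al. (2024) therefore give evidence, though not a proof, that general polynomial-time learners also need about $d^{3/2}$ examples on these shapes.

## A Supplementary Material

### A.1 Proof of Theorem 1

**Part 1.** We have $\nabla h=h_1a+h_2\alpha$, where
$$h_1=s\,t(1-t)>0,\qquad h_2=(1-\gamma-\lambda)\,t\,\sigma'(\alpha^Tx+\beta)>0.\tag{1}$$
So $T_1=0$ forces $\alpha=-\rho a$. Now regard $s$ and $h$ as functions of $u=a^Tx+b$, so that $s(u)=\gamma+(1-\gamma-\lambda)\sigma(\beta_0-\rho u)$ for some $\beta_0$. Then $h'=\sigma'q$, where $q=s+(1+e^u)s'$ is the derivative of $h$ with respect to $t$. Differentiating,
$$q'=(1+e^u)(s'+s'')=(1+e^u)\,s'(u)\left[1-\rho\tanh\frac{\rho u-\beta_0}{2}\right].$$
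Here $s'<0$. The bracket is positive if $\rho\le1$, and it has exactly one zero if $\rho>1$. Hence $h'$ has at most one zero in the first case and at most two in the second.

If $h'$ changes sign $j$ times, some polynomial $P$ of degree $j$ satisfies $Ph'>0$ almost everywhere. Then $E[P(u)h'(u)]>0$. By Gaussian integration by parts, this expectation is a linear combination of $Eh'(u),\dots,Eh^{(j+1)}(u)$. Since $T_k=E[h^{(k)}(u)]\,a^{\otimes k}$, one of $T_1,\dots,T_{j+1}$ is nonzero. This proves part 1.

If $\gamma=0$ is allowed, then $h$ is strictly log-concave in $u$. Thus $h'$ has at most one zero for every $\rho$, and the same argument excludes hiding.

**A family of annotators.** For parts 2 and 3, put
$$H(u)=\frac{1+Ae^{-\rho u}}{(1+e^{-u})(1+\eta e^{-\rho u})}.\tag{2}$$
If $0<\eta<A$ and $0\le\lambda<1$, then $h=\gamma H$ is the model with
$$\alpha=-\rho a,\qquad \beta=\log\eta-\rho b,\qquad\gamma=(1-\lambda)\eta/A.$$

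**Part 2.** Take $\lambda=0$ and $u\sim N(b,\tau^2)$. The shape is hiding exactly when
$$F(\rho,A,\eta):=\big(\mathrm{Cov}(H(u),u),\ \mathrm{Cov}(H(u),u^2)\big)=0.$$
For $\eta<0$, extend $H$ by replacing $1/(1+\eta e^{-\rho u})$ with $1-\eta e^{-\rho u}$. Near $(1,1,0)$, the extension is $C^1$ in the parameters, and it and its first derivatives are bounded by $Ce^{C|u|}$. So $F$ is $C^1$ there. At $(1,1,0)$ we have $H\equiv1$ and $F=0$.

The derivative of $H$ at this point in a direction $(\dot\rho,\dot A,\dot\eta)$ is
$$\dot H(u)=\frac{\dot A-\dot\rho u}{1+e^u}-\dot\eta e^{-u}.$$
Suppose the direction lies in the kernel of the derivative of $F$, and let $c=E\dot H$. Then $\dot H-c$ is orthogonal to $1,u,u^2$, so by the polynomial argument above it has at least three zeros. The same holds for
$$\chi(u)=(1+e^u)(\dot H-c)=\dot A-\dot\rho u-\dot\eta(1+e^{-u})-c(1+e^u).$$
By Rolle's theorem, $\chi'$ has two distinct zeros. Writing $w=e^u$, we find that
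$$cw^2+\dot\rho w-\dot\eta\quad\text{vanishes at two distinct points }w_1,w_2>0.\tag{3}$$

If $\dot\rho=0$, then (3) forces $c=\dot\eta=0$, and then $\dot A=0$ because $\chi$ has a zero. The Jacobian of $F$ in $(A,\eta)$ is therefore invertible. The implicit function theorem gives a $C^1$ curve $(A(\rho),\eta(\rho))$ of zeros of $F$, equal to $(1,0)$ at $\rho=1$. Applying (3) to its tangent, with $\dot\rho=1$, gives
$$\eta'(1)=\frac{w_1w_2}{w_1+w_2}>0.\tag{4}$$
Hence $0<\eta(\rho)<A(\rho)$ for all $\rho>1$ close to $1$, as required.

**Part 3.** Put $r=\gamma/(1-\lambda)\in(0,1)$, $A=e^{-\xi}$ and $\eta=rA$. With $D(x)=\sigma(x-\log r)-\sigma(x)$, equation (2) gives
$$(\log H)'(u)=1-\sigma(u)-\rho D(\rho u+\xi).$$
The first two derivatives of $\log H$ at zero are thus
$$F_1=\tfrac12-\rho D(\xi),\qquad F_2=-\tfrac14-\rho^2D'(\xi).$$
Let $\rho_0=(1+r)/(1-r)$. Direct calculation gives
$$D(0)=\frac1{2\rho_0},\qquad D'(0)=-\frac1{4\rho_0^2},\qquad D''(0)=\sigma''(-\log r)<0.$$
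So $F_1=F_2=0$ at $(\rho,\xi)=(\rho_0,0)$, and the Jacobian determinant there is $\rho_0^2(DD''-2D'^2)<0$.

For $Z\sim N(0,1)$, the map $(\tau,\rho,\xi)\mapsto(EH'(\tau Z),EH''(\tau Z))$ is $C^1$. At $\tau=0$ it equals $H(0)\,(F_1,F_2+F_1^2)$. By the implicit function theorem it has a zero for every small $\tau$, with $(\rho,\xi)\to(\rho_0,0)$ as $\tau\to0$. These zeros are hiding shapes with $b=0$. ∎

### A.2 Proof of Theorem 2

Let $\pi$ be uniform on $\{\pm d^{-1/2}\}^d$. Call a nonnegative measure $\nu$ *spread* if its mass is at most one and $d\nu/d\pi\le e^{3\sqrt d}$. In this section $C,c,c_0$ are positive absolute constants.

**Lemma 1.** If $\nu$ is spread, then $\iint\cosh(\sqrt d\,v^Tv')\,d\nu(v)\,d\nu(v')\le e^7$.

*Proof.* Let $f=d\nu/d\pi$ and $\omega=\tanh(d^{-1/2})$. With $x=\sqrt d\,v$ and $x'=\sqrt d\,v'$,
$$e^{\pm\sqrt d\,v^Tv'}=\cosh^d(d^{-1/2})\prod_i(1\pm\omega x_ix_i').$$
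For either sign, the double integral is at most $e^{1/2}\sum_I\omega^{|I|}\hat f(I)^2$, where $\hat f(I)$ are the Fourier–Walsh coefficients. Bonami's hypercontractive inequality bounds this sum by $\|f\|_{1+\omega}^2$ (O'Donnell, 2014, Chapter 9). Finally, $\int f^{1+\omega}d\pi\le e^{3\omega\sqrt d}\le e^3$. ∎

Fix a hiding shape. Write $h(x)=h_0(v^Tx)$ and $p=Eh(X)$. Let $P_v$ be the law of $(X,l)$, and let $Q=N(0,I_d)\otimes\mathrm{Bernoulli}(p)$. Then $L_v:=dP_v/dQ=1+g(v^TX,l)$, where
$$g(\cdot,1)=\frac{h_0-p}{p},\qquad g(\cdot,0)=\frac{p-h_0}{1-p}.$$
Because the shape is hiding, $g$, $g'$ and $g''$ have standard Gaussian mean zero for each value of $l$. Put $\Delta=\sup g$ and $\Gamma=\sup|g'''|$. Note that $\Delta$ bounds $g$ from above only.

**Lemma 2.** Let $\nu$ be spread and $\Phi=\int g(v^TX,l)\,d\nu(v)$. If $1\le K\le c\sqrt d/(\Delta\Gamma^2)^{1/3}$, then
$$E_Q(1+\Phi)^K\le\exp\big(CK^2\Gamma^2d^{-3/2}\big).$$

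*Proof.* Condition on $l$ and put $\varsigma=\Gamma d^{-3/4}$. The means of $\Phi$, $\nabla\Phi$ and $\nabla^2\Phi$ vanish. By Lemma 1, at every point,
$$\|\nabla^3\Phi\|_F^2\le\Gamma^2\iint|v^Tv'|^3\,d\nu\,d\nu\le C\varsigma^2.$$
The Maurey–Pisier inequality (Pisier, 1986) gives $\|F-EF\|_{L^q}\le C\sqrt q\,\|\nabla F\|_{L^q}$ for $q\ge2$. It holds for smooth vector-valued functions $F$ of a standard Gaussian, with Euclidean and Frobenius norms. Three applications give $\|\Phi\|_{L^q}\le Cq^{3/2}\varsigma$. Summing the exponential series yields $E\exp(|\Phi/\varsigma|^{2/3}/C)\le2$.

Since $\Phi\le\Delta$, we have $\Phi_+\le\Delta^{1/3}|\Phi|^{2/3}$. The restriction on $K$ therefore gives $Ee^{2K\Phi_+}\le2$. Using $\Phi\ge-1$, the inequality $e^x\le1+x+x^2e^{x_+}$, and Cauchy–Schwarz,
$$E(1+\Phi)^K\le Ee^{K\Phi}\le1+\sqrt2K^2\|\Phi\|_{L^4}^2\le1+CK^2\varsigma^2.\qquad∎$$

**Lemma 3.** Let $d$ be large, and suppose that
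$$\sqrt d\le S\le\frac{c_0d}{(\Delta\Gamma^2)^{1/3}},\qquad n\le\frac{c_0d^{5/2}}{S\Gamma^2}.$$
Let $M_0,\dots,M_n$ be the states of a deterministic $S$-bit learner. Assign to each final state $m$ a set $\mathcal E_m$ with $\pi(\mathcal E_m)\le e^{-2\sqrt d}$. If $v\sim\pi$ and the examples follow $P_v$, then
$$P(v\in\mathcal E_{M_n})\le\big(1+2n(1+\Delta)\big)e^{-\sqrt d}.$$

*Proof.* Write $D=\sqrt d$, and ignore states of probability zero under $Q$. Starting from $\Lambda_{0,M_0}\equiv1$, define
$$\tilde\Lambda_{j,m}(v)=E_Q\big[\Lambda_{j-1,M_{j-1}}(v)\,L_v(X_j,l_j)\mid M_j=m\big],$$
$$B_{j,m}=\{v:\tilde\Lambda_{j,m}(v)>e^D\},\qquad\Lambda_{j,m}=\tilde\Lambda_{j,m}\,(1-1_{B_{j,m}}).$$
For the analysis, stop the run at the first $j$ with $v\in B_{j,M_j}$. By induction, $Q(M_j=m)\tilde\Lambda_{j,m}(v)$ is the $P_v$-probability of reaching $m$ at time $j$ without an earlier stop. Also $\Lambda\le e^D$ and $\tilde\Lambda\le(1+\Delta)e^D$.

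We claim that
$$\pi(B_{j,m})>e^{-2D}\quad\Longrightarrow\quad Q(M_j=m)\le e^{-S-2D}.\tag{5}$$
Fix such a pair $(j,m)$ and let $\nu$ be uniform on $B_{j,m}$. Put $W_i=1+\int\Lambda_{i,M_i}\,d\nu$, and define $\tilde W_i$ in the same way from $\tilde\Lambda$. The measure $\Lambda_{i-1,M_{i-1}}\nu/W_{i-1}$ is spread and depends only on $M_{i-1}$. Let $\Phi_i$ be the variable of Lemma 2 for this measure and the $i$th example. Then
$$W_i\le\tilde W_i=E_Q[W_{i-1}(1+\Phi_i)\mid M_i].$$

Take $K=4+2S/D\le6S/D$, which Lemma 2 allows if $c_0$ is small. Under $Q$, the $i$th example is independent of $M_{i-1}$. Jensen's inequality, Lemma 2 and $W_0=2$ give
$$Q(M_j=m)\,e^{KD}\le E_Q\tilde W_j^K\le2^K\exp\big(CnK^2\Gamma^2d^{-3/2}\big)\le e^{KD/2}.$$
The last step uses $nK\Gamma^2d^{-3/2}\le6c_0D$. Since $KD/2=S+2D$, this proves (5).

There are at most $2^S$ states. By (5), the probability of stopping at time $j$ is at most
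$$(1+\Delta)e^D\sum_mQ(M_j=m)\,\pi(B_{j,m})\le2(1+\Delta)e^{-D}.$$
The probability of never stopping and having $v\in\mathcal E_{M_n}$ is
$$\sum_mQ(M_n=m)\int_{\mathcal E_m}\Lambda_{n,m}\,d\pi\le e^{-D}.$$
Adding these bounds proves the lemma. ∎

**Proof of Theorem 2.** We first show that $\Delta\Gamma^2\to0$ along both constructions. By (2), the $i$th derivative of $\log H$ is at most $C\rho^i$ in absolute value for $i=1,2,3$. Hence $|h_0'''|\le C(\rho\tau)^3h_0$, and
$$\Gamma\le\frac{C(\rho\tau)^3\sup h_0}{\min(p,1-p)},\qquad\Delta\le\max\left\{\frac{\sup h_0}{p}-1,\ \frac p{1-p}\right\}.\tag{6}$$

In the construction for part 3, $\rho\to\rho_0$ and $p$ tends to a number in $(0,1)$ as $\tau\to0$. So $\Delta$ stays bounded and $\Gamma\to0$.

For part 2, put $w=e^{-u}$. If $w\le1$, then $H\le\max(1,A)$. If $w\ge1$, then
$$\frac{1+Aw^\rho}{1+w}\le\max(1,A)\,w^{\rho-1},\qquad1+\eta w^\rho\ge(\eta w^\rho)^{(\rho-1)/\rho}.$$
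Thus $\sup H\le\max(1,A)\,\eta^{-(\rho-1)/\rho}$ for $\rho$ near $1$. By (4), this bound tends to $1$ as $\rho\downarrow1$. Also $EH\to1$ and $p=\gamma EH\to0$. By (6), $\Delta\to0$ while $\Gamma$ stays bounded.

In either case, fix a shape with $c_0/(\Delta\Gamma^2)^{1/3}\ge R$. Lemma 3 then applies, and the constant in the theorem is $c_0/\Gamma^2$. By conditioning on the learner's randomness, we may assume that each final state determines $\hat v$ and $\hat y$.

For a fixed $\hat v$, Hoeffding's inequality gives $\pi(|\hat v^Tv|>3d^{-1/4})\le e^{-2\sqrt d}$.

For a fixed $\hat y$, let $t_v=\sigma(\tau v^TX+b)$ and
$$\mathcal E=\{v:\mathrm{Cov}(\hat y(X),t_v)>e^4d^{-1/4}\}.$$
Suppose that $\pi(\mathcal E)>e^{-2\sqrt d}$, so that the uniform measure $\nu$ on $\mathcal E$ is spread. The Hermite expansion gives $|\mathrm{Cov}(t_v,t_{v'})|\le|v^Tv'|$. By Cauchy–Schwarz and Lemma 1,
$$e^4d^{-1/4}<\mathrm{Cov}\Big(\hat y(X),\int t_v\,d\nu\Big)\le\Big(\iint|v^Tv'|\,d\nu\,d\nu\Big)^{1/2}\le e^{7/2}d^{-1/4},$$
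a contradiction. So $\pi(\mathcal E)\le e^{-2\sqrt d}$.

The accuracy of $\hat y$ equals
$$E\hat y\,Et_v+(1-E\hat y)(1-Et_v)+2\,\mathrm{Cov}(\hat y,t_v),$$
and the first two terms sum to at most $\max(Et_v,1-Et_v)$. Apply Lemma 3 to the two families of exceptional sets. Since $n=O(d^2)$, their total probability is at most $e^{-\sqrt d/2}$ for large $d$. ∎

### A.3 Proof of Theorem 3

Let $U$ be a plane containing the true $a$ and $\alpha$, and let $P_U$ be the projection onto it. Every $T_j$ is a tensor over $U$.

**Lemma 4.** Suppose $E\phi=\mu$ and $E(z^T\phi)^2\le\varsigma^2$ for all unit $z$, where $1\le\varsigma\le d$. Put $r=J\varsigma\sqrt{d/N}$. For large $d$, the routine $w=\mathrm{Avg}(\phi)$ uses $JN$ examples and at most $Cd/\delta$ bits, with $C$ absolute. With probability $1-O(J^{-2})$,
$$\|w-\mu\|\le\delta\|\mu\|+2r,\qquad\|P_U(w-\mu)\|\le(\|\mu\|+r)J^2/\sqrt d.$$

*Proof.* First suppose that the running sums are exact. The blocks use independent examples, so $\hat\mu$ has mean $\mu$ and covariance at most $(\varsigma^2/N)I$. By Markov's inequality, $\|\hat\mu-\mu\|\le r$ and $\|P_U(\hat\mu-\mu)\|\le r/\sqrt d$, except with probability $3J^{-2}$.

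Given $\hat\mu$, the rounding error is centered, has norm at most $\delta\|\hat\mu\|$, and has covariance at most $(2J/d)\|\hat\mu\|^2I$. Its projection on $U$ exceeds $J^{3/2}\|\hat\mu\|/\sqrt d$ with probability at most $4J^{-2}$. These estimates give both bounds with room to spare.

A rounded block consists of a scale and integers whose absolute values sum to at most $(2/\delta+1)|I|$. A unary code therefore stores all blocks in $Cd/\delta$ bits. Keep the current running sums in $[-d^{10},d^{10}]$ at precision $d^{-10}$, which costs $Cd$ bits. Since $N\le d^2$, overflow has probability $O(d^{-6})$ by Markov's inequality. Finite precision changes $\hat\mu$ by at most $d^{-9}$, which is absorbed because $r\ge d^{-1/2}$. ∎

**Lemma 5.** For every reference shape and $\varepsilon\in(0,1/2)$, there is a neighborhood of that shape with the following property. If the true shape lies in it and $d$ is large, the appropriate algorithm of Section 5 estimates $a$ and $\alpha$ to relative error $\varepsilon$ with probability at least $1-\varepsilon$. The required $\delta$ depends only on $\varepsilon$.

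*Proof for parallel slopes.* Choose the neighborhood so that $\|T_k/\kappa_k-v^{\otimes k}\|_F\le\delta^4$. This norm depends continuously on the shape and does not depend on $d$. We show that step 4 starts with $z$ within $6\delta$ of $v$ or $-v$. For $k=1$ this follows directly from Lemma 4.

Put $m_0=d^{-1/2}/J$ if $k=2$, and $m_0=d^{-1/4}$ if $k=3$. Call a unit vector $z$ *good* if its overlap $m=|z^Tv|$ satisfies
$$m\ge m_0\quad\text{and}\quad m\ge\delta\|P_Uz\|.$$

Step 2 produces a good direction. For $k=2$, the projected rounding error has second moment at most $\delta^2/d$. Gaussian anti-concentration and Markov's inequality then give
$$|w^Tv|\ge\sqrt{\delta/d},\qquad\|P_Uw\|\le1/\sqrt{\delta d}$$
with probability at least $1-C\sqrt\delta$, where $C$ is absolute. Also $\|w\|\le2$ with probability $1-o(1)$.

For $k=3$, the mean $\mu$ in step 2 is the partial trace of $T_3/\kappa_3$. It lies in $U$, within $\sqrt2\delta^4$ of $v$. Here $\varsigma=O(\sqrt d)$, so $r=O(d^{1/4}J^{-4})$. Lemma 4 gives $P_Uw=\mu+o(1)$ and $\|w\|=o(d^{1/4})$, so the direction is again good.

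Now consider an iteration of step 3 from a good $z$, and put $M=m^{k-1}$. Integration by parts shows that the mean is $\mu=T_k(z,\dots,z,\cdot)/\kappa_k\in U$. For the appropriate sign,
$$\|\mu\mp Mv\|\le\delta^4\|P_Uz\|^{k-1}\le\delta^2M.$$
Here $\varsigma=O(1)$, so $r=O(J^{-4})$ for $k=2$ and $r=O(d^{-1/4}J^{-4})$ for $k=3$. In both cases $rJ^2/\sqrt d=o(m_0^{k-1})$ and $r=o(m_0^{k-2})$. Lemma 4 gives
$$\|P_Uw\mp Mv\|\le(\delta^2+o(1))M,\qquad\|w\mp Mv\|\le2\delta M+2r.\tag{7}$$
The new direction is therefore good, with overlap at least
$$\frac{0.9M}{1.2M+2r}\ge\min\{1/2,\,2m\}.$$
After $J$ iterations the overlap is at least $1/2$. In the last iteration, (7) gives $\|w/M\mp v\|\le3\delta$, and hence $\|z\mp v\|\le6\delta$. The calls to $\mathrm{Avg}$ fail with total probability $O(1/J)$.

It remains to find the sign. At the reference shape, $h$ tends to zero as $v^Tx\to-\infty$ and to a positive limit as $v^Tx\to+\infty$. It is not even, so one of its odd Hermite coefficients $\kappa_j$ is nonzero. Shrink the neighborhood so that $\|T_j/\kappa_j-v^{\otimes j}\|_F\le2^{-j-1}$. The statistic in step 4 has bounded variance, and its mean is within $2^{-j-1}$ of $(z^Tv)^j$. Since $|z^Tv|\ge1/2$, the sign is correct with probability $1-o(1)$. In a small enough neighborhood, both outputs have relative error at most $7\delta$.

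*Proof for non-parallel slopes.* For a compactly supported $C^1$ function $f$, integration by parts and (1) give
$$E\,l\big[f(G)X-f'(G)w\big]=E[f(G)h_1(X)]\,a+E[f(G)h_2(X)]\,\alpha.\tag{8}$$
Since $G$ has variance two, the two coefficients depend only on the shape and on $(w^Ta,w^T\alpha)$, and they do so continuously.

First evaluate them at the reference shape with $P_Uw=z$, where $z=T_1/\|T_1\|$. This vector is defined by (1). Put $A_i(\xi)=E[h_i(X)\mid G=\xi]$. These functions are positive and continuous, and we claim that they are not proportional.

Given $G=\xi$, the arguments of the two sigmoids are $u_0+\xi a^Tz/2$ and $u_1+\xi\alpha^Tz/2$, where the Gaussian law of $(u_0,u_1)$ does not depend on $\xi$. Write $c=\xi a^Tz/2$.

- If $\alpha^Tz\ne0$, let $|\xi|\to\infty$ in a direction with $c\le0$. Then $e^{-c}A_1\ge\gamma E\sigma'(u_0)>0$. By dominated convergence, $e^{-c}A_2\le E[e^{u_0}\sigma'(u_1+\xi\alpha^Tz/2)]\to0$.
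- If $\alpha^Tz=0$, then $a^Tz\ne0$. As $c\to+\infty$, we have $A_1\to0$, while $A_2$ has a positive limit.

This proves the claim. The functionals $f\mapsto E[f(G)A_i(G)]$ are therefore linearly independent on compactly supported, piecewise polynomial $C^1$ functions. Choose $f_1,f_2$ in this class so that (8) equals $a$ and $\alpha$, respectively.

Now let the true shape be near the reference shape. By Lemma 4, step 1 gives $\|w\|^2\le2$, and $P_Uw$ is within $o(1)$ of $T_1$ divided by its reference norm. By continuity, the means in step 3 are within relative error $\delta$ of $a$ and $\alpha$. Lemma 4, with $\varsigma=O(1)$, gives outputs with relative error at most $3\delta$, with probability $1-o(1)$. ∎

**Lemma 6.** Let $\mathcal K$ be a compact set of shapes with $\alpha\ne\pm a$, and let $\varepsilon>0$. There is $\zeta>0$, independent of $d$, such that any two models with shapes in $\mathcal K$ and $E(h-\bar h)^2\le\zeta$ satisfy $\|a-\bar a\|+|b-\bar b|\le\varepsilon$.

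*Proof.* The four slope vectors can be rotated into $\mathbb R^4$. By compactness, it suffices to show that $h=\bar h$ implies $(a,b)=(\bar a,\bar b)$.

Since $\gamma\le s\le1$, we have $\log h(x)=\min(a^Tx,0)+O(1)$ uniformly in $x$. Scaling $x$ to infinity gives $a=\bar a$.

Choose $z$ with $a^Tz\ne0$ and with $\alpha^Tz,\bar\alpha^Tz\notin\{0,\pm a^Tz\}$. We have
$$s(x)=\gamma\,\frac{1+\frac{1-\lambda}{\gamma}e^{\alpha^Tx+\beta}}{1+e^{\alpha^Tx+\beta}}.$$
So the derivative of $\xi\mapsto\log h(\xi z)$ is the sum of a constant, the term $-(a^Tz)\,\sigma(\xi a^Tz+b)$, and multiples of two sigmoids of slope $\alpha^Tz$. The corresponding statement holds for $\bar h$.

The constant function and finitely many functions $\sigma(c_i\xi+d_i)$ are linearly independent whenever $c_i\ne0$ and $(c_i,d_i)\ne\pm(c_j,d_j)$ for $i\ne j$ (Sussmann, 1992). Merge equivalent terms using $\sigma(-u)=1-\sigma(u)$. Comparing the terms of slope $\pm a^Tz$ gives $b=\bar b$. ∎

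**Proof of Theorem 3.** Both algorithms call $\mathrm{Avg}$ at most $J+2$ times and hold at most three rounded vectors at once. Part 1 thus follows from Lemmas 4 and 5.

For the other parts, take a compact neighborhood $\mathcal K'$ of $\mathcal K$, within the set of shapes, on which $\alpha\ne\pm a$. Let $\zeta$ be given by Lemma 6 for $\mathcal K'$.

Consider a finite list of models with shapes in $\mathcal K'$, one of which has $E(h-\bar h)^2\le\zeta/2$. The Brier risk $E(l-\bar h)^2$ equals $E(h-\bar h)^2$ plus a constant. By Hoeffding's inequality, minimizing the Brier score on $O(\zeta^{-2}\log(2|\mathrm{list}|/\varepsilon))$ fresh examples selects a model with $E(h-\bar h)^2\le\zeta$, with probability at least $1-\varepsilon/2$. By Lemma 6, this model is accurate enough. It remains to build the list. For this we use that the map from parameters to $h\in L^2$ is Lipschitz, with a constant independent of $d$.

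For part 3, use a fine net of all parameters with shapes in $\mathcal K$. This is a bounded subset of $\mathbb R^{2d+4}$, so the net has $e^{O(d)}$ members.

For part 2, cover $\mathcal K$ by finitely many neighborhoods from Lemma 5, with reference shapes in $\mathcal K$. Take their accuracy parameter and diameter sufficiently small. Run the corresponding algorithms in turn. Complete each output with the reference values of $b,\beta,\gamma,\lambda$, and discard it if its shape is outside $\mathcal K'$. With probability at least $1-\varepsilon/2$, a run whose neighborhood contains the true shape supplies the required model. The number of runs does not depend on $d$, so the memory is $O(d)$. Each run uses $\tilde O(d)$ examples, or $\tilde O(d^{3/2})$ if its reference shape is hiding. ∎

### A.4 Proof of the Corollary

Theorems 1(1) and 3(1) give $e\le1$ when $\bar\rho\le1$, and $e\le3/2$ always. If $\bar\rho>1$, Theorem 2 with $S=\lfloor Rd\rfloor$ and $1<\rho\le\bar\rho$ gives $e\ge3/2$.

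For $e\ge1$, take $\alpha=\bar\rho a$ and $v\sim\pi$. The features and the learner's randomness are independent of $v$. Given them, $n$ annotations allow at most $2^n$ outputs. By Hoeffding's inequality, each output is accurate for at most an $e^{-cd}$ fraction of the directions, for an absolute $c>0$. Success therefore requires $n=\Omega(d)$. ∎

## References

- D. Alistarh, D. Grubic, J. Li, R. Tomioka and M. Vojnovic. QSGD: Communication-efficient SGD via gradient quantization and encoding. *NeurIPS*, 2017.
- S. Chen and R. Meka. Learning polynomials in few relevant dimensions. *COLT*, 2020.
- A. Damian, L. Pillaud-Vivien, J. D. Lee and J. Bruna. Computational-statistical gaps in Gaussian single-index models. arXiv:2403.05529, 2024.
- A. Damian, J. D. Lee and J. Bruna. The generative leap: Sharp sample complexity for efficiently learning Gaussian multi-index models. arXiv:2506.05500, 2025.
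- I. Diakonikolas, D. Kane, V. Kontonis, C. Tzamos and N. Zarifis. Learning general halfspaces with general Massart noise under the Gaussian distribution. *STOC*, 2022.
- I. Diakonikolas, L. Ren and N. Zarifis. Reliable learning of halfspaces under Gaussian marginals. *NeurIPS*, 2024.
- R. Dudeja and D. Hsu. Statistical-computational trade-offs in tensor PCA and related problems via communication complexity. arXiv:2204.07526, version of 2024.
- C. Elkan and K. Noto. Learning classifiers from only positive and unlabeled data. *KDD*, 2008.
- K. Furmańczyk, J. Mielniczuk, W. Rejchel and P. Teisseyre. Double logistic regression approach to biased positive-unlabeled data. *ECAI*, 2023.
- S. Garg, P. Kothari, P. Liu and R. Raz. Memory-sample lower bounds for learning parity with noise. *RANDOM*, 2021.
- S. Garg, R. Raz and A. Tal. Extractor-based time-space lower bounds for learning. *STOC*, 2018.
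- M. Hardt and E. Price. The noisy power method: A meta algorithm with applications. *NeurIPS*, 2014.
- S. Hopkins, T. Schramm, J. Shi and D. Steurer. Fast spectral algorithms from sum-of-squares proofs. *STOC*, 2016.
- *Memory-Sample Tradeoffs in High-Dimensional Statistics.* Preprint, arXiv:2612.42591.
- M. Mondelli and A. Montanari. Fundamental limits of weak recovery with applications to phase retrieval. *COLT*, 2018.
- R. O'Donnell. *Analysis of Boolean Functions.* Cambridge University Press, 2014.
- G. Pisier. Probabilistic methods in the geometry of Banach spaces. *Lecture Notes in Mathematics* 1206, 1986.
- R. Raz. A time-space lower bound for a large class of learning problems. *FOCS*, 2017.
- N. Shajarisales, P. Spirtes and K. Zhang. Learning from positive and unlabeled data by identifying the annotation process. arXiv:2003.01067, 2020.
- H. J. Sussmann. Uniqueness of the weights for minimal feedforward nets with a given input-output map. *Neural Networks* 5, 1992.
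- Y. Tomo, S. Eguchi and D. Yoneoka. Revisiting zero-inflated logistic regression. arXiv:2604.20322, 2026.
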